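\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\modu}{\clm\cF(\bar b,\bar x)}
\newcommand{\klo}{\kappa^{>}}
\newcommand{\kup}{\kappa^{\geq}}

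\title{\textbf{Calmness Modulus of Convex Constraint Systems: Counterexamples to a Second-Order Formula and a Short Proof of a Corrected One}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit Camacho's formula (arXiv:2611.06224) for the calmness modulus of a finite $\mathcal{C}^2$ convex inequality system under right-hand side perturbations. The formula cannot be proved at full strength, because it is false. It fails for two convex quadratic constraints satisfying the Slater condition, and no formula in the derivatives at the nominal point holds for all smooth convex systems.

\noindent First, we give short proofs of the assertions that are true: the formula when the origin is interior to the nominal subdifferential, the criterion for an infinite modulus, and the inequality ``$\geq$'' in the general formula.

\noindent Second, replacing rays by parabolas, we enclose the modulus between two numbers that depend only on the nominal gradients and Hessians. For any gradients, the two numbers agree for almost all Hessians, and then give an exact formula. Among systems with prescribed nominal data, the upper number is always attained, and the lower one is attained under the Slater condition.
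\end{abstract}

\noindent \textbf{Keywords:} Calmness modulus, Error bounds, Parabolic directional derivatives, Convex inequalities.
\medskip

\noindent \textbf{Mathematics Subject Classification (2020):} 49K40, 90C31, 90C25.

\section{Introduction}

A point that almost satisfies a system of inequalities need not be close to a solution. Error bounds, which go back to Hoffman \cite{Hoffman52}, estimate the distance to the solution set by a multiple of the constraint violation. The calmness modulus is the infimum of the multiples that work near a given solution.

One would like to compute this number from data at that solution alone. The closest contributions are the following:
\begin{itemize}
\item M. J. C\'anovas, M. A. L\'opez, J. Parra, and F. J. Toledo \cite{Canovas14}: An exact formula for linear systems.
\item M. J. C\'anovas, R. Henrion, M. A. L\'opez, and J. Parra \cite{Canovas16}: First-order bounds for smooth convex systems. A. Eberhard, V. Roshchina, and T. Sang \cite{Eberhard19} later removed an affine independence requirement from the lower estimate.
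\item M. H. Li, K. W. Meng, and X. Q. Yang \cite{Li18}: An exact description through limits of active index sets, which involves neighboring points.
\item J. Camacho \cite{Camacho26}: The idea of selecting among critical index sets by means of the nominal Hessians, and a formula asserted to be exact for all $\mathcal{C}^2$ convex systems.
\end{itemize}

The last assertion, \cite[Theorem 3.5(b)]{Camacho26}, is false. For the system $x\le0$, $x^4\le0$ it gives the value $1$ at the origin, whereas the modulus is infinite. We therefore prove the valid parts of that theorem and replace the rest by a sharp two-sided estimate, which is generically an equality. The valid parts need only Taylor's formula and the gradient inequality. The new upper bound also uses one penalized minimization and the closedness of finitely generated cones. No outer limit of subdifferentials has to be computed, and no result of the papers listed above is assumed.

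Section \ref{sec:prelim} sets the notation and states the earlier bounds and the assertion under study. Section \ref{sec:main} treats the interior case (Theorem \ref{thm:interior}), the corrected formula (Theorem \ref{thm:main}), and its sharpness (Theorem \ref{thm:sharp}), and ends with the counterexamples. Section \ref{sec:conclusion} indicates what is left open.

\section{Preliminaries}\label{sec:prelim}

We write $\intt$, $\bd$, and $\conv$ for interior, boundary, and convex hull. The space $\R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $\dist_*$. The Euclidean norm is $|\cdot|$. We agree that $1/0=+\infty$ and that a supremum over the empty set is $0$.

Let $f_t\colon\R^n\to\R$, $t\in T=\{1,\dots,m\}$, be convex and $\mathcal{C}^1$, and put
\[
\cF(b):=\{x\in\R^n\colon f_t(x)\le b_t,\ t\in T\}.
\]
For $\bar x\in\cF(\bar b)$, the \emph{calmness modulus} $\modu$ is the infimum of the constants $c\ge0$ such that $\dist(x,\cF(\bar b))\le c\|b-\bar b\|_\infty$ whenever $x\in\cF(b)$ and $(b,x)$ is close enough to $(\bar b,\bar x)$. It is $+\infty$ if there is no such constant.

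Constraints that are inactive at $\bar x$ affect neither the violation nor the distance to $\cF(\bar b)$ near $\bar x$, so we discard them. If none remains, the modulus is $0$. After a translation, we may thus assume throughout that
\[
\bar x=0_n,\qquad \bar b=0_m,\qquad f_t(0_n)=0\quad\text{for all } t\in T\neq\emptyset.
\]
Write $f:=\max_{t\in T}f_t$, $C:=\cF(\bar b)$, and $I(x):=\{t\in T\colon f_t(x)=f(x)\}$. The least value of $\|b\|_\infty$ with $x\in\cF(b)$ is $f_+(x):=\max\{f(x),0\}$. Hence
\begin{equation}\label{eq:clm}
\modu=\limsup_{x\to0_n,\ f(x)>0}\frac{\dist(x,C)}{f(x)}.
\end{equation}

The \emph{nominal data} are the gradients $a_t:=\nabla f_t(0_n)$ and, in the $\mathcal{C}^2$ case, the forms $q_t(d):=\frac12d^\top\nabla^2f_t(0_n)d$. For a nonempty set $D\subseteq T$ and a family $\mathcal{E}$ of such sets, let
\[
\kappa(D):=\left[\dist_*\left(0_n,\conv\{a_t,\ t\in D\}\right)\right]^{-1},\qquad
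\kappa(\mathcal{E}):=\max_{D\in\mathcal{E}}\kappa(D).
\]
Note that $D\subseteq D'$ implies $\kappa(D)\le\kappa(D')$. As in \cite{Camacho26}, put
\begin{gather*}
M(d):=\max_{t\in T}a_t^\top d,\qquad D(d):=\{t\in T\colon a_t^\top d=M(d)\},\qquad S^0:=\{d\colon\|d\|=1,\ M(d)=0\},\\
\cD:=\{D(d)\colon M(d)>0\},\qquad \cD^0:=\{D(d)\colon d\in S^0\}.
\end{gather*}
In this notation, the bounds of \cite{Canovas16,Eberhard19} read
\begin{equation}\label{eq:first}
\kappa(\cD)\le\modu\le\kappa(\cD\cup\cD^0).
\end{equation}

For each $d\in S^0$ with $\max_{t\in D(d)}q_t(d)>0$, take the set of indices in $D(d)$ that attain this maximum. Let $\cD_2^0$ be the family of these sets.

\begin{claim}[{\cite[Theorem 3.5]{Camacho26}}]\label{claim}
Let the $f_t$ be convex and $\mathcal{C}^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa(\cD_2^0)=+\infty$, then $\modu=+\infty$.
\item Otherwise, $\modu=\kappa(\cD\cup\cD_2^0)<+\infty$.
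\end{enumerate}
\end{claim}

\begin{remark}
Our $\cD_2^0$ is the family used in the example of \cite[Section 3.1]{Camacho26}. Read literally, \cite[Definition 3.4]{Camacho26} also requires the set of maximizers to be all of $D(d)$, which gives a subfamily. Under either reading, we show that (a) and the inequality ``$\ge$'' in (b) are true, and that the equality and the finiteness in (b) are false.
\end{remark}

Besides the standard rule $\partial f(x)=\conv\{\nabla f_t(x),\ t\in I(x)\}$, we use one fact about linear systems. Let $D\subseteq T$ and $c\in\R^m$.
\begin{enumerate}[label=(F)]
\item \emph{Suppose that a sequence $(w_k)$, possibly unbounded, satisfies $a_t^\top w_k\to c_t$ for $t\in D$ and $\limsup_k a_t^\top w_k\le c_t$ for $t\notin D$. Then some $w$ satisfies $a_t^\top w=c_t$ for $t\in D$ and $a_t^\top w\le c_t$ for $t\notin D$.}
\end{enumerate}
Indeed, the right-hand sides for which this system is solvable form a finitely generated cone, which is closed \cite[Theorem 19.1]{Rockafellar70}. The vectors with entries $a_t^\top w_k$ on $D$ and $\max\{a_t^\top w_k,c_t\}$ off $D$ lie in this cone and converge to $c$.

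\section{Main results}\label{sec:main}

The modulus is governed by the sets of constraints that are most violated at infeasible points near $\bar x$. For a lower bound, their violations need only agree asymptotically. This spares us from identifying the exact active set along a curve.

\begin{lemma}\label{lem:active}
Let the $f_t$ be convex and $\mathcal{C}^1$.
\begin{enumerate}[label=(\alph*)]
\item Let $\emptyset\ne D\subseteq T$. If $x_k\to0_n$, $f(x_k)>0$, and $f_t(x_k)/f(x_k)\to1$ for all $t\in D$, then $\kappa(D)\le\modu$.
\item If $\modu>0$, there are a set $D$ and points $x_k\to0_n$ such that $f(x_k)>0$, $I(x_k)=D$, and $\modu\le\kappa(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that the modulus is finite. Let $g$ be any convex combination of the $f_t$, $t\in D$. Since $g\le0$ on $C$, the gradient inequality gives
\[
g(x_k)\le\|\nabla g(x_k)\|_*\dist(x_k,C).
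\]
Dividing by $f(x_k)$ and using \eqref{eq:clm}, we get $1\le\|\nabla g(0_n)\|_*\,\modu$. Here $\nabla g(0_n)$ is an arbitrary point of $\conv\{a_t,\ t\in D\}$.

(b) Choose $0<c<\modu$ so that none of the finitely many numbers $\kappa(D)$ lies in $[c,\modu)$. By \eqref{eq:clm}, there are $y_k\to0_n$ with $0<cf(y_k)<\dist(y_k,C)$. Let $x_k$ minimize the coercive convex function $cf_++\|\cdot-y_k\|$. Comparing its values at $x_k$ and $y_k$ gives
\[
\|x_k-y_k\|\le cf(y_k)<\dist(y_k,C),
\]
so $x_k\to0_n$ and $f(x_k)>0$. As $f_+=f$ near $x_k$, the optimality condition provides $u_k\in\conv\{\nabla f_t(x_k),\ t\in I(x_k)\}$ with $\|u_k\|_*\le1/c$. Along a subsequence, $I(x_k)$ is a fixed set $D$. Continuity of the gradients gives $\kappa(D)\ge c$, and so $\kappa(D)\ge\modu$ by the choice of $c$.
\end{proof}

\begin{remark}
For exact active sets and the Euclidean norm, Lemma \ref{lem:active} is contained in \cite[Proposition 3.1]{Li18}. The argument for (b) is the finite-dimensional form of the usual derivation of error bounds from Ekeland's principle; see, e.g., \cite{Aze04}.
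\end{remark}

The next result is \cite[Theorem 3.3]{Camacho26}. It can be deduced from \eqref{eq:first}, but it also follows directly from \eqref{eq:clm}.

\begin{theorem}\label{thm:interior}
Let the $f_t$ be convex and $\mathcal{C}^1$, and suppose that $0_n\in\intt P$, where $P:=\partial f(\bar x)=\conv\{a_t,\ t\in T\}$. Then $M(d)>0$ for all $d\ne0_n$, and
\[
\modu=\kappa(\cD)=\left[\dist_*(0_n,\bd P)\right]^{-1}.
\]
\end{theorem}

\begin{proof}
The support function of $P$ is $M$, so $P$ contains the dual ball of radius $r$ about $0_n$ exactly when $M\ge r\|\cdot\|$. Thus $\mu:=\min_{\|d\|=1}M(d)=\dist_*(0_n,\bd P)>0$. Convexity gives $f\ge M$, whence $C=\{0_n\}$. Since $f(x)=M(x)+o(\|x\|)$, formula \eqref{eq:clm} yields $\modu=1/\mu$. Finally, $\bd P$ is the union of the exposed faces $\conv\{a_t,\ t\in D(d)\}$, $d\ne0_n$, so $\kappa(\cD)=1/\mu$.
\end{proof}

From now on the $f_t$ are $\mathcal{C}^2$. For $d\in S^0$ and $t\in D(d)$, the value $f_t(\varepsilon d)$ is $O(\varepsilon^2)$. A displacement of order $\varepsilon^2$ can therefore change which constraint is most violated. This leads to the expansion
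\begin{equation}\label{eq:parabola}
f_t(\varepsilon d+\varepsilon^2w)=\varepsilon\,a_t^\top d+\varepsilon^2\left(a_t^\top w+q_t(d)\right)+o(\varepsilon^2).
\end{equation}

\begin{definition}\label{def:parabolic}
For $d\in S^0$ and $w\in\R^n$, let
\[
M(d,w):=\max_{t\in D(d)}\left(a_t^\top w+q_t(d)\right),
\]
and let $D(d,w)$ be the set of indices in $D(d)$ that attain this maximum. Define
\begin{align*}
\klo&:=\kappa\left(\cD\cup\{D(d,w)\colon d\in S^0,\ w\in\R^n,\ M(d,w)>0\}\right),\\
\kup&:=\kappa\left(\cD\cup\{D(d,w)\colon d\in S^0,\ w\in\R^n,\ M(d,w)\ge0\}\right).
\end{align*}
\end{definition}

Up to normalization, $M(d,w)$ is the parabolic second-order derivative of $f$ in the sense of Ben-Tal and Zowe \cite{BenTal82}. Both $\klo$ and $\kup$ depend only on the nominal data. The family $\cD_2^0$ corresponds to $w=0_n$, and $D(d,w)\subseteq D(d)$, so
\begin{equation}\label{eq:chain}
\kappa(\cD\cup\cD_2^0)\le\klo\le\kup\le\kappa(\cD\cup\cD^0).
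\end{equation}
The following lemma shows that rays and parabolas account for every sequence of infeasible points.

\begin{lemma}\label{lem:limit}
Let $\emptyset\ne D\subseteq T$. Suppose that $x_k\to0_n$, $f(x_k)>0$, and $f_t(x_k)=f(x_k)+o(\|x_k\|^2)$ for all $t\in D$. Then $\kappa(D)\le\kup$. If moreover $\liminf_kf(x_k)/\|x_k\|^2>0$, then $\kappa(D)\le\klo$.
\end{lemma}

\begin{proof}
Put $\varepsilon_k:=\|x_k\|>0$. Along a subsequence, $x_k/\varepsilon_k\to d$ and $f(x_k)/\varepsilon_k^2\to r\in[0,+\infty]$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
f_t(x_k)=a_t^\top x_k+\varepsilon_k^2q_t(d)+o(\varepsilon_k^2),\qquad t\in T.
\end{equation}

\noindent Case $r=+\infty$: Divide \eqref{eq:taylor} by $f(x_k)$ and apply (F) with $w_k=x_k/f(x_k)$ and $c_t=1$. We obtain $w$ with $M(w)=1$ and $D\subseteq D(w)\in\cD$. Hence $\kappa(D)\le\klo$.

\smallskip
\noindent Case $r<+\infty$: Dividing \eqref{eq:taylor} by $\varepsilon_k$ shows that $a_t^\top d\le0$ for all $t$, with equality on $D$. Thus $d\in S^0$ and $D\subseteq D(d)$. Now divide \eqref{eq:taylor} by $\varepsilon_k^2$ and apply (F) with $w_k=x_k/\varepsilon_k^2$ and $c_t=r-q_t(d)$. We obtain $w$ with $M(d,w)=r$ and $D\subseteq D(d,w)$. Hence $\kappa(D)\le\kup$, and $\kappa(D)\le\klo$ if $r>0$.
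\end{proof}

\begin{theorem}\label{thm:main}
Let the $f_t$ be convex and $\mathcal{C}^2$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\klo\le\modu\le\kup.
\]
In particular, Claim \ref{claim}(a) and the inequality ``$\ge$'' in Claim \ref{claim}(b) hold.
\item For every choice of the gradients $(a_t)_{t\in T}$ there is a nonzero polynomial $\pi$, on the space of $m$-tuples of symmetric $n\times n$ matrices, such that
\begin{equation}\label{eq:exact}
\modu=\klo=\kup
\end{equation}
whenever $\pi\left(\nabla^2f_1(\bar x),\dots,\nabla^2f_m(\bar x)\right)\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $M(d)>0$, then at $\varepsilon d$ the function $f$ and all $f_t$ with $t\in D(d)$ equal $\varepsilon M(d)+o(\varepsilon)$ as $\varepsilon\downarrow0$. If $d\in S^0$ and $M(d,w)>0$, then by \eqref{eq:parabola}, at $\varepsilon d+\varepsilon^2w$ the function $f$ and all $f_t$ with $t\in D(d,w)$ equal $\varepsilon^2M(d,w)+o(\varepsilon^2)$. Lemma \ref{lem:active}(a) applies in both cases and gives the lower bound. With \eqref{eq:chain}, this proves the assertions about Claim \ref{claim}.

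The upper bound is trivial if the modulus is $0$. Otherwise, apply Lemma \ref{lem:limit} to the sequence provided by Lemma \ref{lem:active}(b).

(b) Definition \ref{def:parabolic} makes sense for any tuple $(Q_t)$ of symmetric matrices in place of the Hessians. Let $E$ be the set of tuples for which $\klo<\kup$. Adding $2s$ times the identity to every $Q_t$ adds $s|d|^2$ to $M(d,w)$ and leaves $D(d,w)$ unchanged. The resulting numbers therefore satisfy
\[
\klo(s)\le\kup(s)\le\klo(s')\qquad\text{for }s<s'.
\]
So $\klo(\cdot)$ is strictly increasing on $\{s\colon\klo(s)<\kup(s)\}$. Since it takes finitely many values, this set is finite. Hence $E$ has empty interior.

The scaling $(d,w)\mapsto(\sigma d,\sigma^2w)$, $\sigma>0$, lets us replace $\|d\|=1$ by $d\ne0_n$ in Definition \ref{def:parabolic}. Projections of semialgebraic sets are semialgebraic \cite[Theorem 2.2.1]{Bochnak98}, so the tuples for which a given $D$ belongs to either family in that definition form a semialgebraic set. Thus membership in $E$ is decided by the signs of finitely many nonzero polynomials. Let $\pi$ be their product. A point of $E$ with $\pi\ne0$ would be interior to $E$, so $\pi$ vanishes on $E$. Now (a) gives \eqref{eq:exact}.
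\end{proof}

Formula \eqref{eq:exact} thus holds on a relatively open, dense set of full measure in the cone of positive semidefinite Hessian tuples. Zero Hessians may be exceptional, but affine systems are covered directly. For them $I(x)=D(x)\in\cD$ whenever $f(x)>0$, so Lemma \ref{lem:active} gives the formula $\modu=\kappa(\cD)$ of \cite{Canovas14}.

We next examine whether the nominal data allow better bounds.

\begin{theorem}\label{thm:sharp}
Fix vectors $a_t$ and positive semidefinite quadratic forms $q_t$, $t\in T$, and consider all $\mathcal{C}^2$ convex systems with these nominal data.
\begin{enumerate}[label=(\alph*)]
\item One of them has modulus $\kup$.
\item If $0_n\notin\conv\{a_t,\ t\in T\}$, which is the Slater condition, then one of them has modulus $\klo$.
\end{enumerate}
Consequently, under the Slater condition, the nominal data determine the modulus if and only if $\klo=\kup$.
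\end{theorem}

\begin{proof}
Put $p_t(x):=a_t^\top x+q_t(x)$ and $p:=\max_tp_t$. By Theorem \ref{thm:main}(a), only one inequality is needed in each part.

(a) The functions $f_t(x):=p_t(x)+|x|^{5/2}$ are convex and $\mathcal{C}^2$, and have the prescribed data. Let $d\in S^0$ and $M(d,w)=0$. At $\varepsilon d+\varepsilon^2w$, the $f_t$ with $t\in D(d,w)$ equal $\varepsilon^{5/2}|d|^{5/2}+O(\varepsilon^3)$, and the others are negative for small $\varepsilon>0$. By Lemma \ref{lem:active}(a), the modulus is at least $\kappa(D(d,w))$. It is also at least $\klo$, and hence at least $\kup$.

(b) The idea is to lower all the $p_t$ by a common term $\rho(x)=o(|x|^2)$, and to preserve convexity by a compensating displacement of $x$. Let
\[
A(y):=\{t\colon p_t(y)\ge p(y)-|y|^3\},\qquad B:=\{y\colon p(y)>0,\ \kappa(A(y))>\klo\}.
\]
Then $p(y)=o(|y|^2)$ as $y\to0_n$ in $B$. Otherwise, a sequence in $B$ along which $A(y)$ is constant would contradict the second assertion of Lemma \ref{lem:limit} for the system $(p_t)$. So there are $\delta>0$ and a continuous nondecreasing function $\omega$ on $[0,+\infty)$, with $\omega(0)=0$, such that
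\begin{equation}\label{eq:omega}
p(y)\le|y|^2\omega(|y|)\qquad\text{for }y\in B,\ |y|\le\delta.
\end{equation}
For instance, take $\omega(r)=\int_1^2\omega_0(\tau r)\,d\tau$, where $\omega_0(r)$ is the supremum of $p(y)/|y|^2$ over $y\in B$ with $|y|\le\min\{r,\delta\}$. Define
\[
h(r):=64\int_0^r(r-s)\,\omega(4s)\,ds,\qquad\rho(x):=h(|x|).
\]
Integrating over $[r/2,r]$ only, we see that $h(r)\ge8r^2\omega(2r)$. The function $h$ is convex, nondecreasing, and $\mathcal{C}^2$, with $h(0)=h'(0)=h''(0)=0$. Hence $\rho$ is convex and $\mathcal{C}^2$, and its value, gradient, and Hessian vanish at $0_n$.

By separation, there is $z$ with $a_t^\top z\ge1$ for all $t$. The functions
\[
f_t:=p_t+(a_t^\top z-1)\rho
\]
are convex and $\mathcal{C}^2$, and have the prescribed data. Let $f(x)>0$, with $x$ close enough to $0_n$, and put $y:=x+\rho(x)z$. Then $|x|/2\le|y|\le2|x|\le\delta$, and expanding the quadratic $p_t$ gives
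\[
p_t(y)=f_t(x)+\rho(x)+O\left(|x|\rho(x)\right),\qquad t\in T.
\]
The error term is $o(|y|^3)$, so $I(x)\subseteq A(y)$. It is also at most $\rho(x)/2$ in absolute value, so
\[
p(y)>\tfrac12\rho(x)\ge4|x|^2\omega(2|x|)\ge|y|^2\omega(|y|).
\]
Thus $p(y)>0$, while $y\notin B$ by \eqref{eq:omega}. It follows that $\kappa(I(x))\le\kappa(A(y))\le\klo$. By Lemma \ref{lem:active}(b), the modulus is at most $\klo$.
\end{proof}

By part (a) and \eqref{eq:chain}, the equality in Claim \ref{claim}(b) holds for all systems with given nominal data exactly when $\kappa(\cD\cup\cD_2^0)=\kup$.

\subsection{Illustrative examples}

The argument in \cite{Camacho26} uses two steps that are not valid. It infers from $f(\varepsilon d)>0$, $d\in S^0$, that some second-order coefficient is positive, and it replaces arbitrary sequences by rays. The first two examples isolate these steps. The third rules out any other formula in the nominal derivatives. The norm is Euclidean throughout.

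\begin{example}[Finiteness fails]
Let $n=1$, $f_1(x)=x$, and $f_2(x)=x^4$. Then $\cD=\{\{1\}\}$ and $\cD_2^0=\emptyset$, so Claim \ref{claim}(b) gives the value $1$. However, $C=\{0\}$ and $\dist(x,C)/f(x)=|x|^{-3}$ for $x<0$. The modulus is $+\infty$.
\end{example}

\begin{example}[Rays do not suffice]
Let $n=2$ and
\[
f_1(x)=x_1+3x_2^2,\qquad f_2(x)=\tfrac12x_1+2x_2^2.
\]
The Slater condition holds, $\cD=\{\{1\}\}$, and $S^0=\{(0,\pm1)^\top\}$. For $d\in S^0$ we have $D(d)=\{1,2\}$ and $q_1(d)=3>2=q_2(d)$. Hence $\cD_2^0\subseteq\{\{1\}\}$, and Claim \ref{claim}(b) gives the value $1$.

For $w=(-3,0)^\top$, however, $M(d,w)=\frac12$ and $D(d,w)=\{2\}$. Since $\kappa(\{2\})=\kappa(T)=2$, Theorem \ref{thm:main} yields
\[
\modu=\klo=\kup=2.
\]
As a direct check, $C=\{x\colon x_1+4x_2^2\le0\}$. At $(-3\varepsilon^2,\varepsilon)^\top$ the violation is $\varepsilon^2/2$, and the distance to $C$ is at least $\varepsilon^2/\sqrt{1+64\varepsilon^2}$. The values $1$ and $2$ both persist under small changes of the Hessians that preserve convexity. So Claim \ref{claim}(b) does not even hold generically in the sense of Theorem \ref{thm:main}(b).
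\end{example}

\begin{example}[No universal formula exists]
Let $\psi(s):=\int_0^s(s-u)e^{-1/u^2}\,du$. This function is convex and $\mathcal{C}^\infty$, it is positive for $s\ne0$, and all its derivatives vanish at $0$. For $\theta\in\{0,1\}$, consider
\[
f_1(x)=x_1+x_1^2+x_2^2,\qquad f_2(x)=\tfrac12f_1(x)+\theta\,\psi(x_2).
\]
The two systems are strongly convex, satisfy the Slater condition, and have the same derivatives of every order at $0_2$.

If $\theta=0$, then $I(x)=\{1\}$ whenever $f(x)>0$, and Lemma \ref{lem:active} gives the modulus $1$. If $\theta=1$, then $f(x)>0$ and $I(x)=\{2\}$ at all points $x\ne0_2$ of the circle $f_1=0$ near the origin. Since $\kappa(\{2\})=\kappa(T)=2$, the same lemma gives the modulus $2$.
\end{example}

The value found in the example of \cite[Section 3.1]{Camacho26} is nevertheless correct. The constraint functions there are $x_1$, $\frac12x_1+2x_2^2$, $\frac13x_1+x_2^2$, and $x_1+x_2$, and $\kappa(\cD)=1$. One of the two directions in $S^0$ has $D(d)=\{4\}\in\cD$. For the other, $d=(0,-1)^\top$, we have
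\[
M(d,w)=\max\left\{w_1,\ \tfrac12w_1+2,\ \tfrac13w_1+1\right\}.
\]
This is nonnegative only for $w_1\ge-4$, where $D(d,w)\subseteq\{1,2\}$. Also $M(d,0_2)=2$ and $D(d,0_2)=\{2\}$. Hence $\klo=\kup=2$.

\section{Conclusion}\label{sec:conclusion}

The expression proposed in \cite{Camacho26} is a lower bound for the calmness modulus, and it can be strict. Parabolic index sets improve it and supply an upper bound, with equality for almost all Hessians. Under the Slater condition, they give the exact modulus whenever gradients and Hessians determine it at all. We have not identified the least modulus compatible with given nominal data when the Slater condition fails. Nor have we found a closed formula for convex quadratic systems with $\klo<\kup$.

\section*{Declarations}

\noindent This work is theoretical and uses no data.

\end{document}
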